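# Order barriers for variational integrators that preserve control affine dynamics and a quadratic Lagrange term

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth optimal control problems for second-order equations that are affine in the controls, with a running cost quadratic in the controls. The low-order variational integrators recently derived from the new Lagrangian of such a problem inherit this structure: for fixed nodal positions, the discrete dynamics is affine and the discrete running cost is quadratic in the controls. We ask how accurate a discretisation with this property can be. For each system we identify the maximal order and construct explicit schemes of every order up to it. For fully actuated systems the maximal order is 2, 4, 6 or ∞, and we characterise the four cases geometrically. In particular, an order above six is possible only if, in suitable local coordinates, the dynamics is affine and the control metric is constant. Among underactuated systems, every positive even maximal order occurs. For the low-thrust orbital transfer the maximal order is two, although one of the known schemes reaches order four after a costate-dependent change of variables.

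**Keywords:** *optimal control, discrete mechanics, variational integrators, order barriers, Killing tensors.*

**Mathematics Subject Classification:** 37M15, 49M25, 65P10, 70G45, 70Q05.

## 1 Introduction

Many optimal control problems in mechanics have dynamics that are affine in the controls and a running cost that is quadratic in them. The optimal control is then a linear function of the costate and can be eliminated explicitly. Leyendecker et al. [13] used this to write the optimality conditions as the Euler–Lagrange equations of a regular Lagrangian, whose configuration variables are the position $q$ and the costate $\lambda$. The approach was extended in [12].

Konopik et al. [11] discretised this new Lagrangian. They introduced its exact discrete counterpart and a family of schemes of orders one and two. These schemes are symplectic, and they also preserve the form of the problem. Given two consecutive positions, the boundary velocities of the step are affine in the discrete controls and its cost is quadratic in them. The controls can therefore be eliminated by linear algebra, which makes the passage between the direct and indirect forms of the schemes explicit. We call such discretisations *affine-quadratic*.

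The question of this work is: **what is the highest order that an affine-quadratic discretisation of a given system can have?** We allow any number of controls per step. The coefficients may depend on the system in any way, including through its derivatives or its exact flow.

Direct methods of high order are well known [4, 10]. Their internal stages depend on the controls, so in general they are not affine-quadratic. The closest results that we know concern other structures. In sampled-data control, requiring linearisability for all small sampling times severely restricts the system [1, 5]. For splitting methods, order barriers have been traced to Lie brackets that obstruct controllability [2], and the first of these brackets reappears below. To our knowledge, the present question has not been studied.

In Section 2 we show that the answer is an invariant $r^*\in\{2,4,6,\dots,\infty\}$ of the system, and we construct schemes of order $\min\{2s,r^*\}$ with $s$ control values per step. In Section 3 we compute the obstruction to order four.

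Section 4 contains the main result, Theorem 4.5. It shows that $r^*\in\{2,4,6,\infty\}$ for fully actuated systems and gives necessary and sufficient conditions for each value. Section 5 shows that this classification fails without full actuation.

Finally, Section 6 treats the orbital transfer of [11]. There $r^*=2$, so the second-order schemes of [11] have the best order in the whole class.

## 2 Affine-quadratic structure in the continuous and discrete setting

### 2.1 Continuous setting

Our questions are local, so let $\mathcal Q\subset\mathbb R^n$ be open. The dynamics and running cost are

$$\ddot q=f(q,\dot q)+\rho(q)u,\qquad \mathcal I=\int\tfrac12u^\top \mathrm g(q)u\,dt,\qquad u\in\mathbb R^m. \tag{1}$$

All data are $C^\infty$, $\rho$ is injective and $\mathrm g$ is positive definite. Initial conditions and terminal costs do not enter the discrete Lagrangian and are omitted.

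With $b=\rho\,\mathrm g^{-1}\rho^\top$, the control-dependent and control-independent Lagrangians of [11, 13] are

$$\tilde{\mathcal L}^{\mathcal E}=v_\lambda^\top v+\lambda^\top(f+\rho u)-\tfrac12u^\top\mathrm gu,\qquad \tilde{\mathcal L}=v_\lambda^\top v+\lambda^\top f+\tfrac12\lambda^\top b\lambda. \tag{2}$$

The Euler–Lagrange equations of $\tilde{\mathcal L}$ are

$$\ddot q=f+b\lambda,\qquad \frac{d}{dt}\big(\dot\lambda+f_v^\top\lambda\big)=f_q^\top\lambda+\tfrac12\nabla_q(\lambda^\top b\lambda). \tag{3}$$

We abbreviate them as $\ddot y=E(y,\dot y)$, where $y=(q,\lambda)$. Their solutions are the normal extremals of (1).

### 2.2 Exact discrete setting

Let $\varepsilon=h/2$. We place one step on $[-\varepsilon,\varepsilon]$, write $\langle\cdot\rangle$ for the mean over this interval, and set

$$w(t)=\tfrac12(t^2-\varepsilon^2),\qquad \sigma(t)=\tfrac13\big(t^2+w(t)\big).$$

The end points $y_0,y_1$ of the step are described by

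$$\bar y=(\bar q,\bar\lambda)=\frac{y_0+y_1}{2},\qquad \Delta y=(v,v_\lambda)=\frac{y_1-y_0}{h}.$$

We collect the costate variables in $\Lambda=(\bar\lambda,v_\lambda)$. All estimates are for $h\to0$, uniformly for $(\bar y,\Delta y)$ in compact sets.

In the spirit of [17], put $y(t)=\bar y+t\Delta y+\varepsilon z(\tau)$ with $\tau=t/\varepsilon$. The two-point problem for (3) becomes

$$z''=\varepsilon E(\bar y+\varepsilon\tau\Delta y+\varepsilon z,\ \Delta y+z'),\qquad z(\pm1)=0. \tag{4}$$

By the implicit function theorem, (4) has a unique small solution, which is smooth in $(\bar y,\Delta y,\varepsilon)$ near $\varepsilon=0$. By (3), all time derivatives of the corresponding extremal are $O(1)$. Its action is the exact discrete Lagrangian $\tilde{\mathcal L}_d^e(y_0,y_1,h)$.

Equation (4) is invariant under $(\varepsilon,\tau,z)\mapsto(-\varepsilon,-\tau,-z)$. Hence $\ell^e=\tilde{\mathcal L}^e_d/h$ is smooth and even in $h$, with Taylor series

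$$\ell^e(\bar y,\Delta y,h)\sim\ell_0+h^2\ell_1+h^4\ell_2+\cdots,\qquad \ell_0=\tilde{\mathcal L}. \tag{5}$$

Below, a function is called *quadratic* if it is a polynomial of degree at most two. We write $\simeq$ for equality up to a function that is quadratic in $\Lambda$, with coefficients depending arbitrarily on $(\bar q,v,h)$.

**Definition 2.1.** The *maximal order* $r^*$ of (1) is the least $2j$ for which $\ell_j$ is not quadratic in $\Lambda$. If there is no such $j$, we set $r^*=\infty$.

Theorem 2.4 justifies the name. We first record how to recognise $r^*$.

**Proposition 2.2.** *Let $\varphi(\bar q,v,\Lambda,h)$ be smooth up to $h=0$, and let $r\geq1$ be an integer. The following are equivalent:*

1. *the Taylor coefficients of $h^0,\dots,h^{r-1}$ are quadratic in $\Lambda$;*
2. *$D_\Lambda^3\varphi=O(h^r)$;*
3. *$\varphi\simeq o(h^{r-1})$.*

*Proof.* By Taylor's theorem, 1 and 2 are equivalent and imply 3. If 3 holds, all third differences of $\varphi$ in $\Lambda$ are $o(h^{r-1})$. The third differences of the coefficients in 1 therefore vanish. ∎

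A change of coordinates on $\mathcal Q$ preserves $\tilde{\mathcal L}^e_d$, acts linearly on $\lambda_0$ and $\lambda_1$, and keeps $\Delta y$ bounded. By condition 3, $r^*$ does not depend on the coordinates.

### 2.3 Affine-quadratic discretisations

**Definition 2.3.** An *affine-quadratic discretisation* assigns to a step the boundary velocities and the cost

$$v_0^-=a^-+\rho^-U,\qquad v_1^+=a^++\rho^+U,\qquad \tfrac12U^\top GU. \tag{6}$$

Here $U$ has any finite dimension, $a^\pm,\rho^\pm,G$ are functions of $(q_0,q_1,h)$, and $G$ is positive definite. Its discrete Lagrangians are

$$\tilde{\mathcal L}_d^{\mathcal E}=\lambda_1^\top v_1^+-\lambda_0^\top v_0^--\tfrac12U^\top GU,\qquad \tilde{\mathcal L}_d=\max_U\tilde{\mathcal L}_d^{\mathcal E}.$$

It has *order* $r$ if $\tilde{\mathcal L}_d-\tilde{\mathcal L}^e_d=O(h^{r+1})$.

The discrete state equation is $v_k^+=v_k^-$. The maximum is attained at $U=G^{-1}(\rho^{+\top}\lambda_1-\rho^{-\top}\lambda_0)$, so $\tilde{\mathcal L}_d$ is quadratic in the costates. All schemes of [11, Section 3] have this form, once controls of zero weight are dropped.

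To construct further schemes, let $y^\circ=(q^\circ,\lambda^\circ)$ solve the two-point problem with $b$ replaced by $0$. Then $q^\circ$ is the uncontrolled trajectory from $q_0$ to $q_1$, and $\lambda^\circ$ is linear in $\Lambda$. Let $t_i$ and $\omega_i>0$ be the nodes and weights of the $s$-point Gauss rule for $\langle\cdot\rangle$, and define

$$\tilde{\mathcal L}_d^{\mathcal E}=h\sum_{i=1}^s\omega_i\,\tilde{\mathcal L}^{\mathcal E}\big(y^\circ(t_i),\dot y^\circ(t_i),U^{(i)}\big). \tag{7}$$

Quadrature along an unperturbed trajectory is a known device for nearly integrable systems [8].

**Theorem 2.4.**

1. *If $r^*<\infty$, no discrete Lagrangian that is quadratic in the costates satisfies $\tilde{\mathcal L}_d-\tilde{\mathcal L}_d^e=o(h^{r^*+1})$. In particular, no affine-quadratic discretisation has order above $r^*$.*
2. *The scheme (7) is affine-quadratic and has order $\min\{2s,r^*\}$. This remains true when $y^\circ(t_i)$ and $\dot y^\circ(t_i)$ are replaced by their Taylor polynomials of degree $2s-1$ in $h$.*

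*Proof.* The estimate in 1 would give $\ell^e\simeq o(h^{r^*})$. By Proposition 2.2, this contradicts the definition of $r^*$.

For 2, note that (7) consists of terms linear in $(\lambda_0,\lambda_1)$ and affine in $U$, minus a positive definite quadratic form in $U$. It is therefore of the form (6).

Indicate the dependence on $b$ by a subscript. Scaling the costate in (2) by a number $\delta$ gives $\ell^e_b(\delta\Lambda)=\delta\,\ell^e_{\delta b}(\Lambda)$. Since $\ell^e_{\delta b}$ is a critical value, its derivative at $\delta=0$ is $\langle\frac12\lambda^{\circ\top}b(q^\circ)\lambda^\circ\rangle$. Hence $\langle\tilde{\mathcal L}(y^\circ,\dot y^\circ)\rangle$ is the Taylor polynomial of degree two of $\ell^e$ at $\Lambda=0$. By Proposition 2.2 it differs from $\ell^e$ by $O(h^r)$ for every finite $r\le r^*$.

Eliminating $U$ from (7) gives $h$ times the Gauss approximation of this mean, and the error of that approximation is $O(h^{2s})$. Taylor truncation adds another $O(h^{2s})$. It leaves the positions independent of $\Lambda$ and the costates linear in $\Lambda$. ∎

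The Taylor polynomials follow recursively from (4) by integrating polynomials in $\tau$. The truncated discrete Lagrangians are thus explicit in $\rho$, $\mathrm g$, $f$ and derivatives of $f$.

**Remark 2.5.** Suppose $\ell_d=\tilde{\mathcal L}_d/h$ is smooth up to $h=0$. By the variational error theorem [15, 17], order $r\ge1$ implies that the map $(y_0,p_0)\mapsto(y_1,p_1)$ has local error $O(h^{r+1})$. Conversely, we have

$$\frac{p_1-p_0}{h}=\partial_{\bar y}\ell_d,\qquad \frac{p_0+p_1}{2}=\partial_{\Delta y}\ell_d,$$

and the same identities hold for $\ell^e$. A local error $O(h^{r+1})$ therefore gives $D(\ell_d-\ell^e)=O(h^r)$, which is order $r$ up to an irrelevant additive constant. So $r^*$ also bounds the order of the integrator.

## 3 The obstruction to order four

The first coefficient in (5) that can fail to be quadratic is computed in the following

**Theorem 3.1.** *We have $\ell_1\simeq\Theta/24$, where*

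$$\Theta(q,v,\lambda)=\lambda^\top f_{vv}(b\lambda,b\lambda)-\lambda^\top Db[b\lambda]\,\lambda. \tag{8}$$

*Consequently, $r^*\ge4$ if and only if $\Theta$ vanishes identically.*

*Proof.* The extremal differs from the segment $\bar y+t\Delta y$ by a curve $\zeta$ with $\zeta=O(h^2)$ and $\dot\zeta=tE+O(h^2)$. Here $E=(E_q,E_\lambda)$ is evaluated at $(\bar y,\Delta y)$. Expanding the action about the extremal and using $\langle t^2\rangle=h^2/12$ gives

$$\ell^e=\big\langle\tilde{\mathcal L}(\bar y+t\Delta y,\Delta y)\big\rangle-\frac{h^2}{24}\Big(2E_\lambda^\top E_q+\lambda^\top f_{vv}(E_q,E_q)\Big)+O(h^3). \tag{9}$$

The first term is quadratic in $\Lambda$. By (3), $E_q=f+b\lambda$. Also, for any vector $x$,

$$E_\lambda^\top x=\tfrac12\lambda^\top Db[x]\lambda-\lambda^\top f_{vv}(b\lambda,x)+\text{terms linear in }\Lambda.$$

The bracket in (9) is therefore a cubic polynomial in $\Lambda$ with cubic part $-\Theta$. ∎

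Let $\rho_1,\dots,\rho_m$ be the columns of $\rho\,\mathrm g^{-1/2}$, and put $u_i=\lambda^\top\rho_i$. Since $b=\sum_i\rho_i\rho_i^\top$, formula (8) reads

$$\Theta=-\sum_{i,j}u_iu_j\,\lambda^\top(\rho_i:\rho_j),\qquad (\rho_i:\rho_j)=D\rho_j\,\rho_i+D\rho_i\,\rho_j-f_{vv}(\rho_i,\rho_j). \tag{10}$$

For a mechanical system, $(\rho_i:\rho_j)=\nabla_{\rho_i}\rho_j+\nabla_{\rho_j}\rho_i$ is the symmetric product [3].

**Corollary 3.2.** *If some $(\rho_i:\rho_j)$ leaves the range of $\rho$, then $r^*=2$. For a single input, $r^*\geq4$ if and only if $(\rho_1:\rho_1)=0$.*

*Proof.* The vector $(u_i)$ takes all values in $\mathbb R^m$, and it does not change when an element of $\ker\rho^\top$ is added to $\lambda$. Thus $\Theta=0$ forces $\ker\rho^\top$ to annihilate every $(\rho_i:\rho_j)$. For $m=1$, (10) is a product of linear forms in $\lambda$, and $\rho_1\neq0$. ∎

## 4 Maximal order in the fully actuated case

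Throughout this section $m=n$. We rename $\rho u$ as $u$, so that $\rho=I$ and $\mathrm g=b^{-1}$ is a Riemannian metric on $\mathcal Q$.

### 4.1 Order four

**Proposition 4.1.** *We have $r^*\ge4$ if and only if the dynamics has the form*

$$\nabla_t\dot q=A(q)\dot q+F(q)+u \tag{11}$$

*for a torsion-free connection $\nabla$ of which $\mathrm g$ is a Killing tensor, that is, $(\nabla_x\mathrm g)(x,x)=0$ for all vectors $x$.*

*Proof.* With $x=b\lambda$, we have $\Theta=\mathrm g(x,f_{vv}(x,x))+D\mathrm g[x](x,x)$. Suppose that $\Theta=0$, and let $T_{ijkl}=\partial_{v^j}\partial_{v^k}\partial_{v^l}(\mathrm gf)_i$. Differentiating in $v^l$ and polarising in $x$ gives

$$T_{ijkl}+T_{jikl}+T_{kijl}=0.$$

Since $T$ is symmetric in its last three indices, any three of the four numbers $T_{ijkl},T_{jikl},T_{kijl},T_{lijk}$ sum to zero. Hence $T=0$, and $f=-\Gamma(v,v)+Av+F$ with $\Gamma$ symmetric.

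For any $f$ of this form, $\Theta=(\nabla_x\mathrm g)(x,x)$, where $\nabla$ has Christoffel symbols $\Gamma$. ∎

### 4.2 From costates to velocities

For higher orders it is easier to work with the cost as a function of the boundary positions and velocities. This is the exact discrete Lagrangian for second-order problems studied in [6]. Define $Z=(X,Y)$ by

$$\dot q(\pm\varepsilon)=v\pm\varepsilon X+\tfrac13\varepsilon^2Y. \tag{12}$$

Integration by parts gives $X=\langle\ddot q\rangle$ and $Y=\langle w\,q^{(3)}\rangle/\langle w\rangle$. Along extremals, $Z$ is therefore a smooth function of $(\bar q,v,\Lambda,h)$ up to $h=0$. At $h=0$,

$$X=f+b\bar\lambda,\qquad Y=f_qv+f_vX+Db[v]\bar\lambda+bv_\lambda,$$

which is an invertible affine function of $\Lambda$. On compact sets and for small $h$, we may thus use $Z$ in place of $\Lambda$. Both $J=D_\Lambda Z$ and $J^{-1}$ are bounded.

Let $c(\bar q,v,Z,h)=\mathcal I/h$ be the mean cost of the extremal. It is smooth up to $h=0$.

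**Proposition 4.2.** *For each integer $r\geq1$, we have $r^*\ge r$ if and only if $D_Z^3c=O(h^r)$.*

*Proof.* Along an extremal, $\tilde{\mathcal L}=\frac d{dt}(\lambda^\top\dot q)-\frac12\mathrm g(u,u)$. With $N=\operatorname{diag}(I,\frac13\varepsilon^2I)$, this gives

$$\ell^e=v_\lambda^\top v+\Lambda^\top NZ-c.$$

The momentum conjugate to $\lambda$ is $\dot q$, so $\nabla_\Lambda\ell^e=(0,v)+NZ$. It follows that $\nabla_Zc=N\Lambda$, and hence

$$D^2_\Lambda\ell^e=NJ=J^\top N,\qquad D_Z^2c=NJ^{-1}.$$

Differentiating once more, we find for every vector $a$

$$D_Z^3c[Ja,Ja,Ja]=-a^\top N\,DJ[a]\,a=-D_\Lambda^3\ell^e[a,a,a].$$

Since $J$ and $J^{-1}$ are bounded, Proposition 2.2 concludes the proof. ∎

### 4.3 Necessary conditions for order six

**Proposition 4.3.** *If $r^*\ge6$, then $\nabla$ is the Levi-Civita connection of $\mathrm g$ and is flat. Moreover, the symmetric part $S$ and the skew part $\Omega$ of $A$ satisfy*

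$$\mathrm g(x,(\nabla_xS)x)=0,\qquad(\nabla_x\Omega)x=0\qquad\text{for all }x. \tag{13}$$

*Proof.* Fix $(q_*,v_*)$, and let $q^\circ$ be the uncontrolled trajectory with these data at $t=0$. It is an extremal with $\Lambda=0$. We use a parallel frame along $q^\circ$, so that dots on vector fields denote covariant derivatives. Extremals solve the fourth-order Euler–Lagrange equation of $\mathcal I$, and we call the solutions of its linearisation along $q^\circ$ Jacobi fields.

*Step 1: the third derivative of the cost.* In this proof, $X$ and $Y$ denote arbitrary vectors at $q_*$. For small $\varepsilon$ there is a unique Jacobi field with

$$\xi(\pm\varepsilon)=0,\qquad\ddot\xi(0)=X,\qquad\xi^{(3)}(0)=Y,$$

and its derivatives are $O(1)$. Indeed, if the first two conditions are written as a mean and a difference quotient, the four conditions tend to Cauchy data at $0$.

Let $q_s=\exp_{q^\circ}(s\xi)$. Its end points are fixed and its end velocities are $\dot q^\circ+s\dot\xi$. These data describe a line $Z+s\,\delta Z$ with $\delta Z=O(1)$.

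The extremal with the same boundary data as $q_s$ also has $s$-derivative $\xi$ at $s=0$, because boundary positions and velocities determine a Jacobi field on a short interval. It therefore differs from $q_s$ by $O(s^2)$. By stationarity, the two costs differ by $O(s^4)$.

Let $u'$ and $u''$ be the covariant $s$-derivatives at $s=0$ of the control of $q_s$. This control vanishes at $s=0$, so Proposition 4.2 gives

$$\tfrac13D_Z^3c[\delta Z,\delta Z,\delta Z]=\big\langle(\nabla_\xi\mathrm g)(u',u')+\mathrm g(u',u'')\big\rangle=O(\varepsilon^6). \tag{14}$$

Let $R$ be the curvature of $\nabla$. The first $s$-derivative of $\nabla_t\dot q$ is $\ddot\xi+R(\xi,\dot q)\dot q$. Since $\nabla_s\partial_sq_s=0$, the terms of the second derivative that contain $\dot\xi$ are

$$R(\dot\xi,\dot q)\xi+R(\xi,\dot\xi)\dot q+3R(\xi,\dot q)\dot\xi=4R(\xi,\dot q)\dot\xi,$$

by the first Bianchi identity. Thus there are smooth tensors $K_1,K_2$ along $q^\circ$ with

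$$u'=\ddot\xi-A\dot\xi+K_1\xi,\qquad u''=4R(\xi,\dot q^\circ)\dot\xi-2(\nabla_\xi A)\dot\xi+K_2(\xi,\xi).$$

Taylor expansion gives, with remainders linear in $(X,Y)$,

$$\xi=w\big(X+\tfrac t3Y+O(\varepsilon^2)\big),\qquad\dot\xi=tX+\sigma Y+O(\varepsilon^3),\qquad u'=X+t(Y-AX)+O(\varepsilon^2).$$

Expression (14) is a cubic form in $(X,Y)$, so its parts of each degree in $Y$ are separately $O(\varepsilon^6)$.

*Step 2: degree two in $Y$.* By the Killing identity, we may replace $\xi$ in the first summand of (14) by

$$\xi-wu'=w\big(t(AX-\tfrac23Y)+O(\varepsilon^2)\big).$$

The second summand is $O(\varepsilon^3)$, and each occurrence of $Y$ in it brings a further factor $\varepsilon$. Up to $O(\varepsilon^5)$, the part of degree two in $Y$ is therefore

$$-\tfrac43\langle wt^2\rangle(\nabla_Y\mathrm g)(Y,X)=\tfrac23\langle wt^2\rangle(\nabla_X\mathrm g)(Y,Y).$$

The equality is the polarised Killing identity. Since $\langle wt^2\rangle=-\varepsilon^4/15$, we obtain $\nabla\mathrm g=0$.

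*Step 3: degree one in $Y$.* Only the second summand of (14) remains. Put

$$M(x_1,x_2,x_3)=\mathrm g\big(x_1,\ 4R(x_2,v_*)x_3-2(\nabla_{x_2}A)x_3\big).$$

Up to $O(\varepsilon^5)$, the part of degree one in $Y$ is

$$\langle wt^2\rangle\big(M(Y,X,X)+\tfrac13M(X,Y,X)\big)+\langle w\sigma\rangle M(X,X,Y).$$

Since $\langle w\sigma\rangle=\varepsilon^4/45$, we conclude that

$$3M(Y,X,X)+M(X,Y,X)-M(X,X,Y)=0. \tag{15}$$

The connection is now metric, so the part of (15) linear in $v_*$ is $16\,\mathrm g(Y,R(X,v_*)X)$. All sectional curvatures vanish, and $R=0$.

Setting $Y=X$ in (15) gives $M(X,X,X)=0$, which is the first condition in (13). Its polarisation is $M(Y,X,X)+M(X,Y,X)+M(X,X,Y)=0$. Subtracting this from (15) leaves $M(Y,X,X)=M(X,X,Y)$, which is the second condition. ∎

Conditions (13) say that $S$ is a Killing tensor and $\Omega$ is a Killing–Yano form.

### 4.4 Orders six and eight

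We may now work on a ball in Euclidean coordinates, where $\mathrm g=I$ and $f=A(q)v+F(q)$. Define

$$P=A^\top A+DF+DF^\top.$$

**Proposition 4.4.** *In this setting, assume (13). Then $r^*\ge6$ if and only if $x^\top DP[x]x=0$ for all $x$. If $r^*\ge8$, then $A$ is constant and $F$ is affine.*

*Proof.* In this proof $\simeq$ refers to functions quadratic in $Z$. We use Propositions 2.2 and 4.2 throughout.

By (13), $D^2\Omega[x_1,x_2]x_3$ is symmetric in $(x_1,x_2)$ and skew in $(x_2,x_3)$, so it vanishes. Thus $x_1\times x_2:=D\Omega[x_1]x_2$ is a constant skew product. Since $\Omega$ is skew, $x_0^\top(x_1\times x_2)$ is alternating.

*Step 1: removing a total derivative.* By the first condition in (13),

$$\tfrac12|\ddot q-A\dot q-F|^2=\mathcal K-\frac d{dt}\Big(\tfrac12\dot q^\top S\dot q+F^\top\dot q\Big),$$

where, with $\theta=A^\top F$ and $W=\frac12|F|^2$,

$$\mathcal K=\tfrac12|\ddot q|^2-\ddot q^\top\Omega\dot q+\tfrac12\dot q^\top P\dot q+\theta^\top\dot q+W. \tag{16}$$

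The boundary term is quadratic in $Z$, so $c\simeq\langle\mathcal K\rangle$ along the extremal. The Euler–Lagrange equation of $\mathcal K$ is $q^{(4)}+\mathcal R=0$, where

$$\mathcal R=-2\Omega q^{(3)}-3\,\dot q\times\ddot q-P\ddot q-DP[\dot q]\dot q+\tfrac12\nabla_q(\dot q^\top P\dot q)+(D\theta^\top-D\theta)\dot q+\nabla W.$$

*Step 2: expansion about the Hermite cubic.* The cubic with the given end points and the velocities (12) is $q_H=\bar q+tv+\xi$, where now exactly

$$\xi=w\big(X+\tfrac t3Y\big),\qquad\dot\xi=tX+\sigma Y,\qquad\ddot\xi=X+tY. \tag{17}$$

Coefficients without an argument are evaluated at $\bar q$. Substitution gives

$$\mathcal R(q_H)=\mathcal R_1+\mathcal R_2+O(\varepsilon^3).$$

Here $\mathcal R_1$ is affine in $Z$, it satisfies $\mathcal R_1=\mathcal R_0+O(\varepsilon)$, and

$$\begin{aligned}\mathcal R_0&=-2\Omega Y-3\,v\times X-PX+\text{a function of }(\bar q,v),\\ \mathcal R_2&=-(w+2t^2)\,X\times Y-(w+t^2)DP[X]X+\tfrac12t^2\nabla_q(X^\top PX).\end{aligned}$$

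Write the extremal as $q_H+\zeta$. Both $\zeta$ and $\dot\zeta$ vanish at $\pm\varepsilon$, and $\zeta^{(4)}=O(1)$. Hence $\zeta^{(j)}=O(\varepsilon^{4-j})$ for $j\le4$, and the Euler–Lagrange equation yields

$$\zeta^{(4)}-2\Omega(\bar q+tv)\zeta^{(3)}-3\,v\times\ddot\zeta-P\ddot\zeta=-\mathcal R_1-\mathcal R_2+O(\varepsilon^3).$$

The operator on the left does not depend on $Z$. Let $\mathcal G$ be its inverse under these boundary conditions, and let $\mathcal G_0$ be that of $d^4/dt^4$. In the supremum norm, $\mathcal G_0=O(\varepsilon^4)$, and a Neumann series gives $\mathcal G-\mathcal G_0=O(\varepsilon^5)$. Moreover, $\mathcal G_0$ is symmetric and $\mathcal G_01=w^2/6$.

The function $\varphi(s)=\langle\mathcal K(q_H+s\zeta)\rangle$ satisfies

$$\varphi'(0)=\langle\mathcal R(q_H)^\top\zeta\rangle,\qquad\varphi'(1)=0,\qquad\varphi'''=O(\varepsilon^9).$$

The trapezoidal rule for $\varphi'$ gives $\varphi(1)=\varphi(0)+\frac12\varphi'(0)+O(\varepsilon^9)$. We insert $\zeta=-\mathcal G(\mathcal R_1+\mathcal R_2)+O(\varepsilon^7)$ and discard $\langle\mathcal R_1^\top\mathcal G\mathcal R_1\rangle$, which is quadratic in $Z$. This leaves

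$$c\simeq\langle\mathcal K(q_H)\rangle-\tfrac16\langle w^2\mathcal R_2\rangle^\top\mathcal R_0+O(\varepsilon^7). \tag{18}$$

*Step 3: order six.* The second term of (18) is $O(\varepsilon^6)$. We examine the first term using (16).

The summand $\frac12|\ddot q_H|^2$ is quadratic in $Z$. So is the summand containing $\Omega$, because its cubic part $-\ddot\xi^\top(\xi\times\dot\xi)$ vanishes: the three vectors lie in the span of $X$ and $Y$.

In the other summands we count powers of $\varepsilon$. A factor $\xi$ has order two and a factor $\dot\xi$ has order one. Each occurrence of $Y$ adds one order, as does each factor $tv$ from expanding a coefficient. Among terms of degree at least three in $Z$, only $\frac12\dot\xi^\top DP[\xi]\dot\xi$ has order below five. Thus

$$c\simeq\tfrac12\langle wt^2\rangle X^\top DP[X]X+O(\varepsilon^5).$$

Since $r^*$ is even or infinite, the first assertion follows.

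*Step 4: order eight.* Suppose that $r^*\ge8$. Up to a function quadratic in $Z$, the coefficient of $\varepsilon^6$ in (18) is a polynomial in $(X,Y,v)$. Its homogeneous components of degree at least three in $Z$ must vanish, and we use three of them. Put $\mu=\langle w^2t^2\rangle=2\varepsilon^6/105$, and note that $\langle w^3\rangle=-3\mu$.

By the power count, $\theta$ and $W$ do not contribute to the components of degrees $(1,2,0)$ and $(2,1,1)$ in $(X,Y,v)$. Nor do the terms of $\mathcal R_2$ that contain $P$. Since $\langle w^2(w+2t^2)\rangle=-\mu$, the second term of (18) contributes to these two components

$$\frac\mu3(X\times Y)^\top\Omega Y\qquad\text{and}\qquad\frac\mu2(X\times Y)^\top(v\times X), \tag{19}$$

respectively.

*Degree $(1,2,0)$.* By Step 3, $P$ is a Killing tensor, so $X^\top DP[Y]Y=-\frac12Y^\top DP[X]Y$. The term $\frac12\langle\dot\xi^\top DP[\xi]\dot\xi\rangle$ therefore contributes

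$$\tfrac12\big\langle w\sigma\big(\sigma-\tfrac13t^2\big)\big\rangle\,Y^\top DP[X]Y=-\frac\mu9\,Y^\top DP[X]Y.$$

Together with (19), this gives $Y^\top DP[X]Y=3(X\times Y)^\top\Omega Y$ at every point. Hence

$$P=\tfrac32\Omega^\top\Omega+\text{a constant matrix}. \tag{20}$$

*Degree $(2,1,1)$.* By (20), $\frac12\dot q_H^\top P(q_H)\dot q_H\simeq\frac34|\Omega(q_H)\dot q_H|^2$. By (17),

$$\Omega(q_H)\dot q_H=\Omega v+\big(\Omega\dot\xi+v\times(t\dot\xi-\xi)\big)+\tfrac13w^2\,X\times Y.$$

The contribution of this summand is thus

$$\tfrac12\langle w^2(t^2-w)\rangle(X\times Y)^\top(v\times X)=2\mu\,(X\times Y)^\top(v\times X).$$

Adding (19) gives $\frac52\mu\,(X\times Y)^\top(v\times X)=0$. The choice $v=Y$ shows that $X\times Y=0$. Therefore $\Omega$ is constant, and by (20) so is $P$.

*Degree $(3,0,0)$.* Now $\mathcal R_2=0$. The cubic term coming from $\theta$ has the factor $\langle w^2t\rangle=0$. Only $\frac16\langle w^3\rangle D^3W[X,X,X]$ remains, so $|F|^2$ is quadratic in $q$.

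*Step 5: conclusion.* A Killing tensor on a Euclidean ball has polynomial components [18]. Hence $A=S+\Omega$ is polynomial, and so is $e=DF+DF^\top=P-A^\top A$. The identity

$$2\,\partial_j\partial_kF_i=\partial_je_{ik}+\partial_ke_{ij}-\partial_ie_{jk}$$

shows that $F$ is polynomial. As $|F|^2$ has degree at most two, $F$ is affine. Then $\operatorname{tr}A^\top A$ is constant, so the polynomial matrix $A$ is constant. ∎

### 4.5 The classification

These results combine into the following

**Theorem 4.5.** *For a smooth fully actuated system (1), $r^*\in\{2,4,6,\infty\}$. More precisely:*

1. *$r^*\ge4$ if and only if the dynamics has the form (11) with $\mathrm g$ a Killing tensor of $\nabla$.*
2. *$r^*\ge6$ if and only if every point has local coordinates in which $\mathrm g=I$, $f=A(q)v+F(q)$ and, for all $x$,*
$$x^\top DS[x]x=0,\qquad D\Omega[x]x=0,\qquad x^\top DP[x]x=0.$$
3. *$r^*>6$ if and only if every point has local coordinates in which $\mathrm g=I$ and $f$ is affine in $(q,v)$. In that case $r^*=\infty$.*

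*Proof.* Part 1 is Proposition 4.1. Part 2 and the necessity in part 3 follow from Propositions 4.3 and 4.4. Conversely, if $\mathrm g=I$ and $f$ is affine, then $\tilde{\mathcal L}$ is quadratic in $(y,\dot y)$. Hence $\tilde{\mathcal L}_d^e$ is quadratic in $(y_0,y_1)$, and $r^*=\infty$. ∎

**Corollary 4.6.** *Consider $\nabla_t\dot q=-\operatorname{grad}V+u$, where $\nabla$ is the Levi-Civita connection of the control metric $\mathrm g$. If $\mathrm g$ is flat and $V$ is locally quadratic in Euclidean coordinates, then $r^*=\infty$. Otherwise $r^*=4$.*

*Proof.* Part 1 of Theorem 4.5 always applies. In the flat case $A=0$ and $P=-2D^2V$, so part 2 reduces to $D^3V=0$. ∎

In particular, $r^*=4$ for the controlled pendulum and for Riemannian cubics [16] on any non-flat manifold. Scheme (7) attains this order with two control values per step, the number used by the general second-order scheme in [11].

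**Remark 4.7.** The values 2 and 6 also occur. The scalar system $\ddot q=u$ with $\mathrm g=e^q$ violates part 1, so it has $r^*=2$. The system

$$\ddot q_1=q_2^2+u_1,\qquad\ddot q_2=-q_1q_2+u_2,\qquad\mathrm g=I,$$

has $A=0$ and $x^\top DP[x]x=4x^\top F(x)=0$. Its force is not affine, so $r^*=6$.

## 5 Maximal order in the underactuated case

Without full actuation there is no gap above six, as the following examples show.

**Proposition 5.1.** *Let $k\ge1$ and $d\in\{0,1\}$. The single-input system*

$$\ddot x_1=u,\qquad\ddot x_j=x_{j-1}\quad(2\le j\le k),\qquad\ddot z=\tfrac12\big(x_k^{(d)}\big)^2,\qquad\mathrm g=1,$$

*has $r^*=4k-2d$. Thus every positive even number is a maximal order.*

*Proof.* Put $r=4k-2d$ and $\psi=x_k^{(d)}$. Let $\lambda^j$ and $\nu$ be the costates of $x_j$ and $z$. Equations (3) give

$$u=\lambda^1,\qquad\ddot\lambda^j=\lambda^{j+1}\quad(j<k),\qquad\ddot\lambda^k=(-\partial_t)^d(\nu\psi),\qquad\ddot\nu=0.$$

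So $\nu$ is the linear interpolant of its boundary values, and $\langle\dot\nu\dot z\rangle$ is linear in $\Lambda$. Let $\mathcal H$ be the Dirichlet inverse of $\partial_t^2$. Solving the chain gives

$$\psi=\psi_0+\psi_1+\mathcal M(\nu\psi),\qquad\mathcal M=\partial_t^d\,\mathcal H^{2k}(-\partial_t)^d=O(h^r),$$

with the bound in the supremum norm. Here $\psi_0=O(1)$ is independent of $\Lambda$. The function $\psi_1$ is linear in $\Lambda$, and

$$\psi_1=\bar\lambda^1\,\partial_t^d\mathcal H^k1+O(h^{r/2+1})=O(h^{r/2}).$$

For fixed $\nu$, the rest of the mean action is a quadratic functional of $(x_j,\lambda^j)$. Its critical value at $\nu=0$ is quadratic in $\Lambda$. Adding $\frac12\langle\nu\psi^2\rangle$ changes the critical value by $\frac12\langle\nu(\psi_0+\psi_1)\psi\rangle$. Inserting $\psi=\psi_0+\psi_1+\mathcal M(\nu\psi_0)+O(h^{3r/2})$, we obtain

$$\ell^e\simeq\tfrac12\langle\nu\psi_1^2\rangle+O(h^{3r/2})=Ch^r\,\bar\nu\,(\bar\lambda^1)^2+O(h^{r+1})$$

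with a constant $C>0$. Proposition 2.2 gives $r^*=r$. ∎

The description of the case $r^*=\infty$ also changes. On $T\mathbb R^3$, put

$$z_3=q_3-q_1v_2+q_2v_1,\qquad z_4=v_3-q_1z_3+q_2^2.$$

**Proposition 5.2.** *The system*

$$\ddot q_1=q_2,\qquad\ddot q_2=z_3,\qquad\ddot q_3=v_1z_3+q_1z_4-2q_2v_2+u,\qquad\mathrm g=1,$$

*has $r^*=\infty$, although $f$ is not affine in any local coordinates on $\mathcal Q$.*

*Proof.* Along trajectories, $\dot z_3=z_4$ and $\dot z_4=u$. The map $(q,v)\mapsto(q_1,v_1,q_2,v_2,z_3,z_4)$ is a diffeomorphism of the state space and is affine in $v$. It turns the system into a chain of six integrators, and it preserves extremals and their cost.

For the chain, the cost $\mathcal I$ of an extremal is a quadratic form in its end states. Hence, for fixed end positions, $\mathcal I$ is quadratic in the end velocities. The end costates

$$\lambda(\pm\varepsilon)=\pm\frac{\partial\mathcal I}{\partial\dot q(\pm\varepsilon)}$$

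are therefore affine in the end velocities. By Section 2.2, the image of this affine map of $\mathbb R^6$ contains an open set, so the map is invertible. Thus $\tilde{\mathcal L}^e_d=[\lambda^\top\dot q]_{-\varepsilon}^{\varepsilon}-\mathcal I$ is quadratic in the costates.

The part of $f$ of degree two in $v$ defines a connection with $\Gamma^3(v,v)=q_1v_1v_2-q_2v_1^2$ and $\Gamma^1=\Gamma^2=0$. Its curvature satisfies $R(\partial_1,\partial_2)\partial_1=\frac32\partial_3\ne0$. No change of coordinates on $\mathcal Q$ can therefore remove this part. ∎

## 6 Example – The low-thrust orbital transfer

Let $e_r$ and $e_\varphi$ be the radial and azimuthal unit vectors on $\mathbb R^2\setminus\{0\}$, and let $\kappa>0$ be the gravitational parameter. The example of [11, Section 6] is

$$\ddot q=-\frac{\kappa}{|q|^2}\,e_r+e_\varphi u,\qquad\mathrm g=1.$$

**Corollary 6.1.** *On every nonempty open subset of its configuration space, this system has $r^*=2$.*

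*Proof.* We have $(e_\varphi:e_\varphi)=-2e_r/|q|$. By Theorem 3.1 and (10),

$$\ell_1\simeq\frac{(\lambda^\top e_r)(\lambda^\top e_\varphi)^2}{12\,|q|},$$

which is not quadratic in $\lambda$ at any $q$. ∎

The barrier concerns the nodal values themselves, so it does not exclude higher accuracy after a change of variables. This is the idea of processing [14], and it applies to a member of the family in [11]. The quadrature nodes below are also known from dispersion reduction for finite elements [9].

**Proposition 6.2.** *Let $f$ be independent of $v$, and put $\chi_h(y)=y+\frac{h^2}{24}E(y)$. The scheme of [11] with $\alpha=\frac12$ and $\gamma=\frac12\pm\frac1{\sqrt6}$, namely*

$$\tilde{\mathcal L}_d=\frac h2\,\tilde{\mathcal L}\Big(\bar y-\frac h{\sqrt6}\Delta y,\Delta y\Big)+\frac h2\,\tilde{\mathcal L}\Big(\bar y+\frac h{\sqrt6}\Delta y,\Delta y\Big),$$

*satisfies $\tilde{\mathcal L}_d(y_0,y_1,h)=\tilde{\mathcal L}^e_d(\chi_h(y_0),\chi_h(y_1),h)+O(h^5)$.*

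*Proof.* Write $\tilde{\mathcal L}=\frac12\dot y^\top\Sigma\dot y+\Phi(y)$, where $\Sigma$ exchanges the $q$ and $\lambda$ components. Then $E=\Sigma\nabla\Phi$. By (9) and the evenness of $\ell^e$,

$$\ell^e=\tilde{\mathcal L}+\frac{h^2}{24}\big(D^2\Phi[\Delta y,\Delta y]-D\Phi[E]\big)+O(h^4).$$

Applying $\chi_h$ to both end points adds $\frac{h^2}{24}(E,DE\,\Delta y)+O(h^4)$ to $(\bar y,\Delta y)$. This adds

$$\frac{h^2}{24}\big(D\Phi[E]+D^2\Phi[\Delta y,\Delta y]\big)+O(h^4)$$

to $\ell^e$. The sum is $\tilde{\mathcal L}+\frac{h^2}{12}D^2\Phi[\Delta y,\Delta y]+O(h^4)$, which is also the expansion of $\tilde{\mathcal L}_d/h$. ∎

The points $\chi_h(y_k)$ thus solve the discrete Euler–Lagrange equations of a fourth-order discrete Lagrangian. To use this, the boundary conditions must be imposed on the transformed variables and their momenta. There is no conflict with Corollary 6.1: the transformed position $q+\frac{h^2}{24}(f+b\lambda)$ depends on the costate, and the transformed scheme is not affine-quadratic.

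## 7 Conclusion and future work

The highest order of an affine-quadratic discretisation is the order of the first term of $\tilde{\mathcal L}^e_d/h$ that is not quadratic in the costates. Under full actuation it is 2, 4 or 6, unless the dynamics is locally affine with a constant control metric. For the mechanical systems of Corollary 4.6, the structure used in [11] is compatible with order four. For the orbital transfer it is compatible with order two and no more.

Two questions remain open. The first is to classify underactuated systems with $r^*=\infty$, and to decide whether finite values of $r^*$ are bounded in terms of $n$. Proposition 5.2 shows that changes of coordinates on $\mathcal Q$ will not suffice to linearise such systems. The second is whether a barrier persists when processing is allowed.
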